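\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Gaussian lower bounds for functional deconvolution with sub-Gaussian errors, and a sharp threshold for Bernoulli-type innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In anisotropic functional deconvolution with irregular design, upper bounds for the risk have been given for errors that are linear images of independent sub-Gaussian innovations, while the lower bounds rest on a Gaussian calculation. We ask whether a given non-Gaussian law permits faster rates. There are $M$ profiles of $N$ points each, the convolution raises Besov smoothness by a fixed order, the innovations are i.i.d.\ with a known law, and the linear maps are unknown with bounded condition numbers. We prove that the Gaussian lower bound holds for every sub-Gaussian law, Bernoulli included, if each map serves at most $\lambda N$ profiles for some $\lambda<1$, and $\ln M=o(N)$. When one map serves all profiles, we locate the point where the bound fails. Suppose that the law has atoms of total mass $\kappa>0$, other than a single nonzero atom, that its remaining part has an almost everywhere continuous density, and that the response is smooth enough across profiles. If $M/N\to\lambda\in(0,\infty)$, the Gaussian bound holds for $\kappa\lambda<1$ and is beaten by a power of the sample size for $\kappa\lambda>1$. In the second case, for finitely supported laws and Besov index $p\le2$, the minimax rate is exactly that of noiseless data.

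\medskip
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

We wish to recover a real function $f(t,x)$, periodic of period one in each argument, from the data
\begin{equation}\label{model}
Y_{il}=(Qf)(t_i,x_l)+\sigma\varepsilon_{il},\qquad (Qf)(t,x)=\int_0^1g(t-s,x)f(s,x)\,ds,
\end{equation}
where $1\le i\le N$ and $1\le l\le M$. The kernel $g$ and the constant $\sigma>0$ are known. The design is given by $H_1(t_i)=i/N$ and $H_2(x_l)=l/M$, where $H_1,H_2$ are distribution functions on $[0,1]$ whose densities $h_1,h_2$ may vanish. The observations with a common index $l$ form a profile, and $\varepsilon^l\in\RR^N$ denotes their error vector.

\medskip\noindent
{\bf Assumption A.0.} For a known $\alpha\in(0,1]$,
\begin{equation}\label{errors}
\varepsilon^l=N^{(1-\alpha)/2}A^l\eta^l .
\end{equation}
The coordinates $\eta_{il}$ of the vectors $\eta^l$, called innovations, are i.i.d. Their law $\mu$ is known, does not depend on $M$ or $N$, and is sub-Gaussian with mean zero and variance one.

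\medskip\noindent
{\bf Assumption A.1.} The $N\times N$ matrices $A^l$ are unknown elements of
\[
\cA=\{A:\ c_1I\le AA^T\le c_2I\},\qquad 0<c_1<1<c_2<\infty .
\]
The profiles are divided into known groups, and $A^l$ is constant within each group.

\medskip
These are the error assumptions of Benhaddou~(2019), where $\alpha$ is the long-memory parameter, except that we take the innovations identically distributed and say explicitly which profiles share a matrix. Groups of size one impose no restriction. A single group describes profiles with a common error distribution. Any pair $c_1<c_2$ can be brought to the above form by rescaling $\sigma$. We write $n=MN^\alpha$ for the effective sample size.

Functional deconvolution goes back to Pensky and Sapatinas~(2009). Its anisotropic version was studied by Benhaddou, Pensky and Picard~(2013) under white noise and by Benhaddou and Liu~(2019) under fractional Gaussian noise. Design densities with zeros were treated by Pensky~(2013) and Antoniadis et al.~(2014), and eigenvalue conditions on the errors by Benhaddou et al.~(2014). For model \eqref{model}, Benhaddou~(2019) gives a lower bound $n^{-d}$, with $d$ as in \eqref{d} below, and a wavelet estimator that is stated to be nearly optimal under Gaussian and sub-Gaussian errors. Bernoulli innovations are among the examples named there.

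That lower bound is derived from the Kullback divergence between Gaussian vectors, so it says nothing about a given non-Gaussian law. The usual extension to other errors requires a regular error density (Tsybakov~(2009), Section 2.5), and irregular densities can lead to faster rates (Jirak et al.~(2014)). For Bernoulli innovations and known matrices the bound can fail outright: if $A^l=I$, $\eta_{il}=\pm1$ and $\alpha<1$, then $\eta_{il}$ is the sign of $Y_{il}$ for large $N$, and the errors can be subtracted. The question of interest is what remains when the matrices are specified only through their eigenvalue bounds.

Our aim is to answer this question for the kernels, designs and Besov balls of Section 2. We first show that the bound $n^{-d}$ holds for \emph{every} law $\mu$, provided that the groups have at most $\lambda N$ profiles for some $\lambda<1$, and $\ln M=o(N)$. Larger groups are allowed when $\mu$ dominates a nonzero step function. The reason is that, after averaging over the matrices, the errors obey the same dimension-free shift inequality as a Gaussian vector, up to a negligible remainder.

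We then show that the restriction on the groups is sharp. Consider a single group and a law with atoms of total mass $\kappa>0$, other than a single nonzero atom, whose remaining part has an almost everywhere continuous density. If $f$ is smooth enough in $x$, the risk drops by a power of $n$ as $M/N$ crosses $1/\kappa$. For example, take $\eta_{il}=\pm1$ and, in the notation of Section 2, $\alpha=\beta_1=\beta_2=1/2$, $\nu=1$, $s_1=s_2=3$ and $p=2$. Then the minimax risk satisfies
\[
R_{MN}\ge cN^{-1}\quad\text{if } M/N\to0.99,\qquad\qquad R_{MN}\asymp N^{-4}\quad\text{if } M/N\to1.01 .
\]

The value $1/\kappa$ is suggested by counting. The matrix has $N^2$ free entries and about $(1-\kappa)MN$ innovations are continuous, against $MN$ observations. The same count is known in dictionary learning, where Krzakala et al.~(2013) argued by the replica method that it is the threshold for exact recovery. Wu and Verd\'u~(2012) proved related thresholds for a known matrix. For independent component analysis, Auddy and Yuan~(2023) showed that the optimal sample size is linear in the dimension, and Behr and Munk~(2017) developed minimax theory for finite-alphabet sources. In these works the object to be recovered is the matrix or the sources. Here both are nuisance quantities. Failure to recover them does not by itself give a lower bound for $f$, and the upper bound has to separate them from an unknown infinite-dimensional signal. To our knowledge, neither bound below was available before.

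Several of our tools are borrowed. The lower bound uses Malliavin's integration by parts, together with the splitting of a law into a smooth part and a remainder, as in Bally and Caramellino~(2016). The upper bound uses the division into nearly sparse and spread vectors found in Rudelson and Vershynin~(2009), and the cumulant argument familiar from independent component analysis (Comon~(1994)). Lemma \ref{lem:rigid} is in the spirit of the theorem of Odlyzko~(1988) on sign vectors in the span of random sign vectors.

Section 2 states the remaining assumptions and defines the estimator. Section 3 contains the lower bounds, the upper bounds and the threshold. All proofs are in Section 4.

\section{Estimation Algorithm.}

We write $|\cdot|$ for the norm of a vector or the cardinality of a set, $\|\cdot\|$ for the operator norm of a matrix or the $L^2$-norm of a function, and $\|\cdot\|_F$ for the Frobenius norm. The $N\times M$ matrix $\eta$ of innovations has columns $\eta^l$ and rows $\eta_k$. For $b\in\RR^N$ we put $b\eta=\sum_kb_k\eta_k$, and a subscript $T$ denotes restriction to the coordinates in $T$. The positive constants $c,C$ do not depend on $M,N$ and may change between occurrences. Finally, $\tau=\sigma N^{(1-\alpha)/2}$.

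Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, together with $\psi_{-1,0}=1$, be a periodized Daubechies basis of sufficiently high regularity. For $1\le p,q\le\infty$ put
\[
s_i^*=s_i+1/2-1/p,\qquad s_i'=\min\{s_i,s_i^*\},\qquad i=1,2 .
\]
The space $B^{s_1,s_2}_{p,q}$ is defined, through the coefficients of $f$ in the tensor basis, by the norm
\[
\Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)q}\Big(\sum_{k_1,k_2}|f_{j_1k_1j_2k_2}|^p\Big)^{q/p}\Big)^{1/q}.
\]
Fourier coefficients in the variable $t$ are denoted by $g(m,x)$, $u(m,x)$, and so on.

\medskip\noindent
{\bf Assumption A.2.} For some $\nu\ge1$, $|g(m,x)|\asymp(1+|m|)^{-\nu}$ uniformly in $m$ and $x$, and $Q$ is an isomorphism of $B^{s_1,s_2}_{p,q}$ onto $B^{s_1+\nu,s_2}_{p,q}$.

\medskip\noindent
{\bf Assumption A.3.} On $[0,1]$, $h_1(t)\asymp|t-t_0|^{\beta_1}$ and $h_2(x)\asymp|x-x_0|^{\beta_2}$, where $t_0,x_0\in(0,1)$ and $0\le\beta_1,\beta_2<1$.

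\medskip\noindent
{\bf Assumption A.4.} The function $f$ lies in a closed ball $\Theta$ of $B^{s_1,s_2}_{p,q}$, centered at zero and of fixed radius, and $\min\{s_1,s_2\}>\max\{1/p,1/2\}$.

\medskip
The isomorphism in A.2 takes the place of the localization conditions of Benhaddou~(2019). It holds for the periodized gamma kernels $g(m,x)=(1+2\pi\mathrm{i}m)^{-\nu}$ by the lifting property of Besov spaces. By A.4, $s_i'>1/2$, so that $Qf$ is continuous.

We use two standard consequences of the wavelet characterization of Sobolev spaces. First, for $u=Qf$,
\begin{equation}\label{loss}
\|f\|^2\asymp\|u\|_\nu^2:=\int_0^1\sum_m(1+|m|)^{2\nu}|u(m,x)|^2dx\asymp\sum_{j_1,k_1,j_2,k_2}2^{2\nu j_1}u_{j_1k_1j_2k_2}^2 .
\end{equation}
Second, let $P_j$, $j\ge0$, be the projection on the frequencies $\lfloor2^{j-1}\rfloor\le|m|<2^j$, with a superscript indicating the variable when needed. Then
\begin{equation}\label{blocks}
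\|P^t_{j_1}P^x_{j_2}u\|\le C2^{-j_1(s_1'+\nu)-j_2s_2'},\qquad u\in Q\Theta .
\end{equation}
Indeed, the wavelet levels of $u$ obey this bound, and the composition of $P_j$ with the projection on wavelet level $j'$ has norm at most $C2^{-r|j-j'|}$ for some $r>\max\{s_1+\nu,s_2\}$.

The estimator looks for a function and a matrix whose residual innovations resemble a sample from $\mu$. Put
\[
m_0=\lceil\ln^3M\rceil,\qquad \delta_M=(\ln M)^{-1/4},
\]
and cut $\{1,\dots,M\}$ into \emph{windows} of between $m_0$ and $2m_0$ consecutive indices. Call $y\in\RR^M$ \emph{typical} if its coordinates lie in the support of $\mu$ and, in every window, their empirical distribution function is uniformly within $\delta_M^2$ of the distribution function of $\mu$. Let $U_f$ be the matrix with entries $(Qf)(t_i,x_l)$. Choose $(\widehat f,\widehat A)\in\Theta\times\cA$ such that
\begin{equation}\label{est}
\text{every row of }\ \tau^{-1}\widehat A^{-1}(Y-U_{\widehat f})\ \text{ is typical},
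\end{equation}
and set $\widehat f=0$ if there is no such pair. The typical vectors form a closed set, $\Theta$ is compact in $L^2$, $\cA$ is compact, and $f\mapsto U_f$ is continuous on $\Theta$. Hence the choice can be made measurably.

This estimator will be used under one more assumption. Let $\kappa$ denote the total mass of the atoms of $\mu$.

\medskip\noindent
{\bf Assumption A.5.} All profiles form a single group. Either $\mu$ has at least two atoms, or it has exactly one atom, located at zero.

\medskip
The analysis of \eqref{est} rests on two lemmas.

\begin{lemma}\label{lem:ball}
Let $\xi$ be an $N\times L$ matrix of i.i.d.\ sub-Gaussian variables with mean zero and variance one, where $N\le(1-\epsilon)L$ and $\epsilon>0$. Let $K\ge1$ and $\Omega_0=\{\|\xi\|\le K\sqrt L\}$. The following holds with constants depending only on $\epsilon$, $K$ and the law of the entries.

(i) Let $v\in\RR^L$ and $0<\delta\le\theta\le1$. Let $\mathcal B$ be the set of $b\in\RR^N$ with $|b|\le K$ that lie at distance at least $2\theta$ from every vector with at most $K^2\delta^{-2}$ nonzero coordinates. Then
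\[
\Pr\big(\Omega_0,\ |b\xi-v|\le\delta\sqrt L\text{ for some }b\in\mathcal B\big)\le(C\delta^\epsilon/\theta)^L .
\]

(ii) If $L$ is large and $E\subset\RR^L$ is a fixed subspace with $\dim E\le cL$, then
\[
\Pr\big(\Omega_0,\ \dist(b\xi,E)<c\sqrt L\,|b|\text{ for some }b\in\RR^N\big)\le e^{-cL}.
\]
\end{lemma}

Let $J_0$ be the largest integer with $2^{J_0}\le c_*M$, where $c_*>0$ is a small constant. From now on, $E$ is the space of vectors $(P(x_l))_{l\le M}$, with $P$ a real trigonometric polynomial of degree less than $2^{J_0}$, and $\Delta(z)=\dist(z,E)$. For a fixed $a>0$, call $z\in\RR^M$ \emph{slow} if
\begin{equation}\label{slow}
\max_l|z_l|\le M,\qquad\max_l|z_{l+1}-z_l|\le M^{-a},\qquad\Delta(z)\le M^{-a}.
\end{equation}

\begin{lemma}\label{lem:rigid}
Let A.0 and A.5 hold, let $M\ge\lambda N$ for a fixed $\lambda>1/\kappa$, and let $c_*$ be small enough. For large $M$ there is an event $\Omega$, depending only on $\eta$, with $\Pr(\Omega^c)\le e^{-\ln^2M}$, on which all rows of $\eta$ are typical and the following holds. Whenever $|b|\le\sqrt{c_2/c_1}$, $z$ is slow and $b\eta+z$ is typical, there is a set $T$ that meets every window and satisfies
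\[
|z_T|\le C\Delta(z).
\]
If $\mu$ has finite support, then in addition $z$ belongs to the row space of $\eta$, and every vector $v$ in that row space satisfies $|v|\le C\Delta(v)$.
\end{lemma}

\section{Convergence rates and asymptotic optimality.}

The minimax risk for the law $\mu$ is
\[
R_{MN}=\inf_{\tilde f}\ \sup_{f\in\Theta}\ \sup_{(A^l)}\ \EE\|\tilde f-f\|^2,
\]
where the matrices range over those allowed by A.1 and the estimator may depend on $\mu$. Put
\begin{equation}\label{d}
d=\min\left\{\frac{2s_1}{2s_1+2\nu+1},\ \frac{2s_2}{2s_2+1},\ \frac{2s_1^*}{2s_1^*+2\nu+\beta_1},\ \frac{2s_2^*}{2s_2^*+\beta_2}\right\}.
\end{equation}
This is the exponent obtained for Gaussian errors in the proof of Theorem 1 of Benhaddou~(2019). Put also
\[
r_i=\frac{2s_i'}{1+\beta_i},\quad i=1,2,\qquad\qquad\vartheta=\frac{2s_1'}{2s_1'+2\nu+\beta_1}.
\]
Let $\rho$ be the supremum of $\int\phi$ over nonnegative step functions $\phi$ such that $\phi(y)\,dy\le\mu$. Always $0\le\rho\le1-\kappa$. If the non-atomic part of $\mu$ is zero, or has an almost everywhere continuous density, then $\rho=1-\kappa$, as one sees by taking infima of the density over dyadic intervals.

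The next lemma is the main step in the lower bound. It requires no regularity of $\mu$.

\begin{lemma}\label{lem:shift}
Let A.0 and A.1 hold, and suppose that each group has at most $\lambda N$ profiles, where $\lambda>0$ is fixed and $\lambda(1-\rho)<1$. There are random matrices $A^l\in\cA$, constant within groups and independent of $\eta$, such that $X=[A^1\eta^1,\dots,A^M\eta^M]$ satisfies
\begin{equation}\label{shift}
\TV(X,X+V)\le C\|V\|_F+CMe^{-cN}\qquad\text{for all }V\in\RR^{N\times M}.
\end{equation}
Here $\TV$ is the total variation distance between the laws.
\end{lemma}

\begin{theorem}\label{th:lower}
Let A.0--A.4 hold.

(i) Suppose that each group has at most $\lambda N$ profiles, where $\lambda>0$ is fixed and $\lambda(1-\rho)<1$. Then, as $M,N\to\infty$ with $\ln M=o(N)$,
\begin{equation}\label{lower}
R_{MN}\ge c\,(MN^\alpha)^{-d}.
\end{equation}
In particular, any $\lambda<1$ is admissible for every law $\mu$.

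(ii) For any grouping, and even if the errors are absent,
\begin{equation}\label{gaps}
R_{MN}\ge c\left(N^{-2s_1^*/(1+\beta_1)}+M^{-2s_2^*/(1+\beta_2)}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:upper}
Let A.0--A.5 hold, let $M\ge\lambda N$ for a fixed $\lambda>1/\kappa$, and suppose that
\begin{equation}\label{smooth}
2s_2'>1+\alpha(1+\beta_2).
\end{equation}
Let $\widehat f$ be defined by \eqref{est}. As $N\to\infty$, the following bounds hold uniformly in $f\in\Theta$ and $A\in\cA$.

(i) One has $\EE\|\widehat f-f\|^2\le C\big(N^{-r_1}+(M^{-1}\ln^3M)^{\vartheta r_2}\big)$.

(ii) If $\mu$ has finite support, then $\EE\|\widehat f-f\|^2\le C(N^{-r_1}+M^{-r_2})$. If also $p\le2$, then
\[
R_{MN}\asymp N^{-r_1}+M^{-r_2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let A.0--A.5 hold, let $\rho=1-\kappa$, and suppose that $2s_2'>(1+\alpha)(1+\beta_2)$. Let $N\to\infty$ and $M/N\to\lambda\in(0,\infty)$. Then there is $d'>d$ such that
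\[
R_{MN}\ge cn^{-d}\quad\text{if }\kappa\lambda<1,\qquad\qquad R_{MN}\le Cn^{-d'}\quad\text{if }\kappa\lambda>1 .
\]
For finitely supported $\mu$, condition \eqref{smooth} on $s_2'$ suffices.
\end{corollary}

\begin{remark}\rm
Theorem \ref{th:lower} extends all four regimes of the lower bound of Benhaddou~(2019) to each fixed sub-Gaussian law, without loss of a logarithmic factor. When every profile has its own matrix and $\ln M=o(N)$, knowing that the innovations are Bernoulli therefore cannot lead to a rate faster than $n^{-d}$.
\end{remark}

\begin{remark}\rm
The threshold in Corollary \ref{cor} is $M/N=1$ for every finitely supported law. It is $1/\kappa$ for Bernoulli--Gaussian innovations that vanish with probability $\kappa$. It does not depend on $\alpha$, the kernel or the design, and the smoothness condition holds whenever $s_2'\ge2$. Above the threshold the risk is $o(1/n)$ if $s_1$ and $s_2$ are large. In Theorem \ref{th:upper}(ii), the design zeros affect the exact rate already for $p=2$, although they have no effect on $d$ in that case.
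\end{remark}

\begin{remark}\rm
A single nonzero atom has to be excluded. Let $\mu$ be a mixture of a point mass at $y_0\ne0$ and a nondegenerate normal law. Let $A$ be orthogonal with first column $N^{-1/2}(1,\dots,1)^T$, and let $\epsilon=cM^{-1/2}$. Compare the pair $(0,A)$ with $(f,A')$, where $Qf\equiv-\tau\epsilon y_0N^{-1/2}$ and $A'=A\,\mathrm{diag}(1+\epsilon,1,\dots,1)$. Only the first row of $\tau^{-1}A^TY$ changes, and it is dilated about $y_0$ by the factor $1+\epsilon$. The atom stays in place, so the Kullback divergence is at most $CM\epsilon^2$. Since $\|f\|^2\asymp1/n$, we get $R_{MN}\ge c/n$ however large $M/N$ is. For large $s_1,s_2$ and $M\asymp N$, this rules out the conclusion of Theorem \ref{th:upper}(i).
\end{remark}

\begin{remark}\rm
The scaling in \eqref{errors} makes $\mathrm{Var}(\varepsilon_{il})\asymp N^{1-\alpha}$, so for $\alpha<1$ it does not describe a fixed stationary sequence. One may instead take $\varepsilon^l=\Sigma_N^{1/2}A^l\eta^l$ with $\Sigma_N$ known and $\Sigma_N\ge cI$, as holds for the covariance matrix of long-memory fractional Gaussian noise. After multiplication of the data by $\Sigma_N^{-1/2}$, the proofs of Theorems \ref{th:lower} and \ref{th:upper}(ii) apply with $\alpha=1$. They use only the invertibility of this map and the bound on its norm. Thus, for finitely supported $\mu$ and $2s_2'>2+\beta_2$, the polynomial drop at $M/N=1$ persists.
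\end{remark}

\begin{remark}\rm
Estimator \eqref{est} uses $\mu$ and $\Theta$, and we have no efficient way of computing it. We do not claim that the rate in Theorem \ref{th:upper}(i) is optimal. The critical case $\kappa M/N\to1$ is not covered, and for laws with $\rho+\kappa<1$ there is a gap between the ranges of the two theorems.
\end{remark}

\section{Proofs.}

We repeatedly use the following bound. An $N\times L$ matrix of i.i.d.\ centered sub-Gaussian entries has norm at most $C\sqrt{N+L}$ with probability at least $1-2e^{-(N+L)}$ (Vershynin~(2011), Theorem 5.39).

\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}.} Give the matrices the distribution of Lemma \ref{lem:shift}. The supremum over the matrices dominates the average, so it is enough to treat the experiment $Y=U_f+\tau X$. For a large level $j$ we select a set $\cK$ of wavelets in one of two ways.

\smallskip\noindent
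\underline{\bf The dense case.} Since $\sum_k\psi_{jk}^2\le C2^j$, there is a set $\cK$ of $2^{j-1}$ indices $k$ for which $\sum_i\psi_{jk}^2(t_i)\le CN$. Put $(s,\beta)=(s_1,1)$.

\smallskip\noindent
\underline{\bf The sparse case.} An interval of length $C2^{-j}$ centered at $t_0$ contains the disjoint supports of two wavelets of level $j$. It contains at most $y+1$ design points, where $y=CN2^{-j(1+\beta_1)}$. One of the two supports therefore contains at most $\lfloor(y+1)/2\rfloor\le y$ of them. Let $\cK$ consist of the corresponding index $k$. Then $\sum_i\psi_{jk}^2(t_i)\le CN2^{-j\beta_1}$, and this sum vanishes if $y<1$. Put $(s,\beta)=(s_1^*,\beta_1)$.

\smallskip
In either case define $f_\omega$, for $\omega\in\{0,1\}^{\cK}$, by
\[
(Qf_\omega)(t,x)=a_j\sum_{k\in\cK}\omega_k\psi_{jk}(t),\qquad a_j=c_0|\cK|^{-1/2}2^{-j(s+\nu)}.
\]
By A.2, $f_\omega\in\Theta$ if $c_0$ is small. Changing one coordinate of $\omega$ shifts $Y/\tau$ by a matrix $V$ with
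\[
\|V\|_F^2=\tau^{-2}a_j^2M\sum_i\psi_{jk}^2(t_i)\le Cc_0^2\,n\,2^{-j(2s+2\nu+\beta)}.
\]
Take $2^j\asymp n^{1/(2s+2\nu+\beta)}$ and $c_0$ small. By \eqref{shift}, neighboring hypotheses are then within $1/2$ in total variation. Assouad's lemma (Tsybakov~(2009), Theorem 2.12) says that in this situation every estimator of $\omega$ has maximal expected Hamming loss at least $|\cK|/4$. By \eqref{loss},
\[
R_{MN}\ge c|\cK|a_j^22^{2j\nu}\asymp2^{-2js}\asymp n^{-2s/(2s+2\nu+\beta)}.
\]
This gives the first and third exponents in \eqref{d}. The same construction with $\psi_{jk}(x)$, with $M$ and $N$ interchanged in the counts and $\nu$ replaced by zero, gives the other two. This proves (i).

For (ii), use the sparse case with $2^j\asymp N^{1/(1+\beta_1)}$ so large that $y<1$. The two functions then produce identical data and are at squared distance of order $2^{-2js_1^*}$. The direction $x$ is treated in the same way. $\Box$

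\medskip\noindent
{\bf Proof of Lemma \ref{lem:shift}.} We write $X$ as a smooth function of Gaussian variables and find a vector field along which its derivative is $V$.

\smallskip\noindent
\underline{Step 1: Gaussian coordinates.} Choose a nonnegative step function $\phi$, possibly zero, with $\phi(y)\,dy\le\mu$ and with mass $\rho_0$ satisfying $\lambda(1-\rho_0)<1$. Each step is a multiple of a uniform law, so we can write
\[
\eta_{il}=\xi_{il}+\zeta_{il}\Phi(\gamma_{il}).
\]
Here $\Phi$ is the standard normal distribution function, the $\gamma_{il}$ are i.i.d.\ standard normal, and the pairs $(\xi_{il},\zeta_{il})$ are i.i.d.\ and independent of $\gamma$. With probability $\rho_0$ the pair is the left endpoint and the length of a step. Otherwise $\zeta_{il}=0$, and $\xi_{il}$ is drawn from the normalized remainder of $\mu$. The quantities $D_{il}=\zeta_{il}\Phi'(\gamma_{il})$ and their derivatives in $\gamma_{il}$ are bounded. Fix $\delta,\epsilon>0$ such that
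\[
\lambda\Pr(D_{11}<\delta)\le1-2\epsilon .
\]

In Steps 2 and 3 we consider one group, of size $L\le\lambda N$, and $\eta,D,X,V$ denote the corresponding $N\times L$ blocks. Put
\[
A=I+\theta N^{-1/2}G,
\]
where $G$ has i.i.d.\ standard normal entries and is drawn independently for each group. The constant $\theta>0$ is so small that $A\in\cA$ whenever $\|G\|\le4\sqrt N$. The event $A\notin\cA$ is dealt with at the end.

\smallskip\noindent
\underline{Step 2: non-degeneracy.} For $k\le N$ define the $L\times L$ matrix
\[
\Gamma_k=N^{-1}\eta^T\eta+\mathrm{diag}(D_{k1}^2,\dots,D_{kL}^2).
\]
We claim that, for suitable constants $K,c_0>0$, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{good}
\|G\|\le3\sqrt N,\qquad\|\eta\|\le K\sqrt N,\qquad\min_k\lambda_{\min}^{1/2}(\Gamma_k)\ge2c_0 .
\end{equation}
The first two bounds are standard. For the third, fix $k$ and let $T=\{l:D_{kl}<\delta\}$. By Hoeffding's inequality, $|T|\le(1-\epsilon)N$ except with probability $e^{-cN}$. The set $T$ is independent of the other $N-1$ rows of $\eta$.

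Theorem 1.1 of Rudelson and Vershynin~(2009) states that the smallest singular value of an $N'\times N''$ matrix, $N'\ge N''$, with i.i.d.\ standardized sub-Gaussian entries is at most $y(\sqrt{N'}-\sqrt{N''-1})$ with probability at most $(Cy)^{N'-N''+1}+e^{-cN'}$, for every $y>0$. Apply it to those $N-1$ rows and the columns in $T$. Except with probability $Ce^{-cN}$, it gives $|\eta v|\ge c\sqrt N|v|$ for all $v$ supported on $T$.

For an arbitrary $v\in\RR^L$, put $y^2=v^T\Gamma_kv$ with $y\ge0$. Then $|v_{T^c}|\le y/\delta$ and $c|v_T|\le y+Ky/\delta$, so $|v|\le Cy$. A union bound over $k$ proves \eqref{good}.

\smallskip\noindent
\underline{Step 3: the vector field.} Fix $(\xi,\zeta)$ and work on the set where
\begin{equation}\label{large}
\|G\|\le4\sqrt N,\qquad\|\eta\|\le2K\sqrt N,\qquad\min_k\lambda_{\min}^{1/2}(\Gamma_k)\ge c_0 .
\end{equation}
Let $Z=A^{-1}V$, and let $\Lambda$ be the matrix with rows $\Lambda_k=Z_k\Gamma_k^{-1}$. Define a field $F=(F^G,F^\gamma)$ in the variables $(G,\gamma)$ by
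\[
F^G=\theta^{-1}N^{-1/2}A\Lambda\eta^T,\qquad F^\gamma=\Lambda\circ D,
\]
where $\circ$ is the entrywise product. It is smooth in a neighborhood of the set \eqref{large}. The derivative of $X=A\eta$ along $F$ is
\begin{equation}\label{lift}
\theta N^{-1/2}F^G\eta+A(D\circ F^\gamma)=A\big(N^{-1}\Lambda\eta^T\eta+\Lambda\circ D\circ D\big)=AZ=V .
\end{equation}
We show that its Jacobian $\nabla F$ satisfies
\begin{equation}\label{field}
|F|^2+\|\nabla F\|_F^2\le C\|V\|_F^2 .
\end{equation}
By \eqref{large}, each of $\|Z\|_F$, $\|\Lambda\|_F$ and $|F|$ is at most $C\|V\|_F$. Moreover, any partial derivative $\partial$ satisfies
\[
|\partial F|^2\le C\big(\|\partial\Lambda\|_F^2+\|(\partial A)\Lambda\|_F^2+N^{-1}\|\Lambda(\partial\eta)^T\|_F^2+\|\Lambda\circ\partial D\|_F^2\big).
\]

If $\partial=\partial/\partial G_{ij}$, then $\partial A=\theta N^{-1/2}e_ie_j^T$ and $\partial Z=-A^{-1}(\partial A)Z$, while $\eta$, $D$ and $\Gamma_k$ are constant. Hence $|\partial F|^2\le CN^{-1}(|Z_j|^2+|\Lambda_j|^2)$, and the sum over $i,j$ is at most $C\|V\|_F^2$.

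If $\partial=\partial/\partial\gamma_{il}$, then $\partial A=0$, $\partial\eta=D_{il}e_ie_l^T$ and $\partial\Lambda_k=-\Lambda_k(\partial\Gamma_k)\Gamma_k^{-1}$. Therefore
\[
|\partial\Lambda_k|^2\le C\big(N^{-2}\Lambda_{kl}^2|\eta_i|^2+N^{-2}\langle\Lambda_k,\eta_i\rangle^2+\II(i=k)\Lambda_{kl}^2\big).
\]
The sum of the right side over $i,l$ is at most
\[
C\big(N^{-2}\|\eta\|_F^2+N^{-2}L\|\eta\|^2+1\big)|\Lambda_k|^2\le C|\Lambda_k|^2 .
\]
The last two terms in the bound for $|\partial F|^2$ are at most $CN^{-1}\sum_k\Lambda_{kl}^2$ and $C\Lambda_{il}^2$, and each sums over $i,l$ to at most $C\|\Lambda\|_F^2$. This proves \eqref{field}.

\smallskip\noindent
\underline{Step 4: integration by parts.} Let $\mathbf g$ collect the variables $(G,\gamma)$ of all groups, and concatenate the fields. The Jacobian is block diagonal, so \eqref{lift} and \eqref{field} hold for the full matrices $X$ and $V$ wherever all groups satisfy \eqref{large}.

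The quantities $\|G\|/\sqrt N$, $\|\eta\|/\sqrt N$ and $\lambda_{\min}^{1/2}(\Gamma_k)$ are $C$-Lipschitz in $\mathbf g$. For the last one, note that it is the smallest singular value of $N^{-1/2}\eta$ stacked on $\mathrm{diag}(D_{k1},\dots,D_{kL})$. Maxima and minima over rows and groups preserve Lipschitz constants. Hence there is a $C$-Lipschitz function $\chi$ with values in $[0,1]$ that equals one when all groups satisfy \eqref{good}, and vanishes unless all groups satisfy \eqref{large}. The field $\widetilde F=\chi F$, extended by zero, is bounded and Lipschitz, and it satisfies \eqref{field} almost everywhere.

Put $\mathcal D=\langle\mathbf g,\widetilde F\rangle-\mathrm{div}\,\widetilde F$. The Gaussian divergence inequality (Nualart~(2006), Proposition 1.3.1), applied conditionally on $(\xi,\zeta)$, gives
\[
\EE\mathcal D^2\le\EE|\widetilde F|^2+\EE\|\nabla\widetilde F\|_F^2\le C\|V\|_F^2 .
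\]
Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. By \eqref{lift} and Gaussian integration by parts,
\[
\Big|\frac{d}{ds}\EE\big[\chi\,\varphi(X+sV)\big]\Big|
=\big|\EE\langle\nabla_{\mathbf g}[\varphi(X+sV)],\widetilde F\rangle\big|
=\big|\EE[\varphi(X+sV)\mathcal D]\big|\le C\|V\|_F .
\]
Integrate over $s\in[0,1]$, use $\EE(1-\chi)\le CMe^{-cN}$, and take the supremum over $\varphi$. This gives \eqref{shift}. Finally, replace $A$ by $I$ whenever $\|G\|>4\sqrt N$. The matrices then lie in $\cA$, and the law of $X$ changes by at most $CMe^{-cN}$ in total variation. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:ball}.} (i) Take a $\delta$-net of the ball $\{|b|\le K\}$ with at most $(3K/\delta)^N$ points. Suppose that the event occurs for $b$, and let $b'$ be a nearest point of the net. Then $|b'\xi-v|\le(K+1)\delta\sqrt L$. At most $K^2\delta^{-2}$ coordinates of $b'$ exceed $\delta$ in modulus, so its other coordinates form a vector of norm at least $2\theta-\delta\ge\theta$.

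For a fixed net point with this last property, put $W_l=b'\xi^l-v_l$. Condition on the entries multiplying the large coordinates, and apply the Berry--Esseen theorem to the rest. This gives $\Pr(|W_l|\le y)\le Cy/\theta$ for $y\ge\delta$, whence $\EE\exp(-W_l^2/\delta^2)\le C\delta/\theta$. By independence and Markov's inequality,
\[
\Pr\big(|b'\xi-v|\le(K+1)\delta\sqrt L\big)\le e^{(K+1)^2L}(C\delta/\theta)^L .
\]
Summing over the net and using $N\le(1-\epsilon)L$ proves (i).

(ii) First fix $v\in\RR^L$. If $1/2\le|b'|\le2$, then $W_l=b'\xi^l-v_l$ satisfies $\EE W_l^2\ge1/4$ and $\EE W_l^4\le C(\EE W_l^2)^2$. By the Paley--Zygmund inequality, $\EE e^{-W_l^2}\le1-c$. Hence, for some $c_3\in(0,1)$ independent of $b'$ and $v$,
\begin{equation}\label{single}
\Pr\big(|b'\xi-v|\le c_3\sqrt L\big)\le e^{-c_3L}.
\end{equation}
Put $\theta=c_3/(6K)$, and choose a constant $\delta\le\theta$ for which the bound in (i) is at most $e^{-L}$. The unit vectors outside $\mathcal B$ lie within $3\theta$ of a fixed set of at most $CL^C$ vectors $b'$ with $1/2\le|b'|\le2$. On $\Omega_0$, the inequality $|b\xi-v|\le\delta\sqrt L$ for such a unit vector implies $|b'\xi-v|\le(\delta+3K\theta)\sqrt L\le c_3\sqrt L$. Thus (i) and \eqref{single} give, for large $L$,
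\begin{equation}\label{fixedv}
\Pr\big(\Omega_0,\ |b\xi-v|\le\delta\sqrt L\text{ for some unit vector }b\big)\le e^{-c_3L/2}.
\end{equation}
On $\Omega_0$ the projection of $b\xi$ on $E$ has norm at most $K\sqrt L$ when $|b|=1$. The ball of that radius in $E$ has a $(\delta\sqrt L/2)$-net with at most $(6K/\delta)^{\dim E}$ points. Applying \eqref{fixedv} to each of them proves (ii) for small enough $c$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:rigid}.} Choose a finite set $S$ of atoms with $\mu(S)>1/\lambda$, such that $|S|\ge2$ or $S=\{0\}$. If $\mu$ has finite support, let $S$ be the support. Fix $\kappa_1\in(1/\lambda,\mu(S))$ and put $\epsilon=1-(\lambda\kappa_1)^{-1}$. We include in $\Omega$ the event $\|\eta\|\le K\sqrt{\kappa_1M}$, where $K\ge\sqrt{c_2/c_1}$ is a large constant. Lemma \ref{lem:ball} then applies to any fixed set of at least $\kappa_1M$ columns of $\eta$.

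Further events will be included in $\Omega$ as we proceed, none of them depending on $b$ or $z$. Every $o(\cdot)$ term below is deterministic and uniform in $N$, $b$, $z$ and the window. Write $y=b\eta+z$.

\smallskip\noindent
\underline{Step 1: $b$ is nearly sparse.} On each window replace $z$ by its first value, rounded to a multiple of $1/M$, and call the result $\bar z$. By \eqref{slow}, $\max_l|z_l-\bar z_l|\le\delta_M$ for large $M$, and $\bar z$ has at most $(3M^2)^{M/m_0}=e^{o(M)}$ possible values. Since $y$ is typical, the set $T'=\{l:y_l\in S\}$ has at least $\kappa_1M$ elements. Also
\[
\big|(b\eta-(y-\bar z))_{T'}\big|\le\delta_M\sqrt{|T'|}.
\]
The pair $(T',(y-\bar z)_{T'})$ has at most $(|S|+1)^Me^{o(M)}$ possible values. Apply Lemma \ref{lem:ball}(i) to each, with $\delta=\delta_M$ and $\theta=\delta_M^{\epsilon/2}$. The total exceptional probability is at most
\[
(|S|+1)^Me^{o(M)}\big(C\delta_M^{\epsilon/2}\big)^{\kappa_1M}\le e^{-M}.
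\]
Outside this event, $b$ is within $o(1)$ of a vector with at most $K^2\delta_M^{-2}$ nonzero coordinates.

\smallskip\noindent
\underline{Step 2: $b$ is nearly a coordinate vector.} Let $\cN$ be the set of vectors in $M^{-1}\mathbb Z^N$ with norm at most $K+1$ and at most $K^2\delta_M^{-2}$ nonzero coordinates. Then $\ln|\cN|\le C\ln^{3/2}M$, and $|b-b'|=o(1)$ for some $b'\in\cN$.

The Dvoretzky--Kiefer--Wolfowitz inequality (Massart~(1990)) bounds by $2e^{-2mr^2}$ the probability that the empirical distribution function of $m$ i.i.d.\ variables is more than $r$ from the true one in the supremum norm. Thus, except with probability $2M|\cN|e^{-2\ln^2M}$, the empirical distribution function of $b'\eta$ is within $\delta_M^2$ of the distribution function of $b'\eta^1$, for all $b'\in\cN$ and in all windows. In particular, the rows of $\eta$ are typical, once a null event is removed.

Since $|(b-b')\eta|^2=o(M)$, there is a window in which the mean square of $(b-b')\eta$ is $o(1)$. Let $z_*$ be the value of $\bar z$ there. As $y$ is typical, the L\'evy distance between $\mu$ and the translate by $z_*$ of the law of $b'\eta^1$ is $o(1)$.

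Consider any deterministic sequence of pairs $(b',z_*)$ with this property. The variables $b'\eta^1$ are uniformly sub-Gaussian, so $z_*$ is bounded and all cumulants converge to those of $\mu$. Hence $|b'|\to1$, and $\sum_i(b_i')^r\to1$ for every $r\ge3$ at which $\mu$ has a nonzero cumulant. Such an $r$ exists because $\mu$ is determined by its moments and is not Gaussian. It can be taken odd if $\mu$ is not symmetric. From
\[
\Big|\sum_i(b_i')^r\Big|\le|b'|^2\max_i|b_i'|^{r-2}
\]
we conclude that $b'$ approaches the set of vectors $\pm e_k$, the minus sign being possible only for symmetric $\mu$. The sequence was arbitrary, so the convergence is uniform. For symmetric $\mu$ we may change the signs of $b$, $z$ and $y$ together. We may therefore assume that, for some $k$,
\[
b=e_k+w,\qquad|w|=o(1),\qquad y-\eta_k=w\eta+z .
\]

\smallskip\noindent
\underline{Step 3: the atoms agree exactly.} Put
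\[
T_k=\{l:\eta_{kl}\in S\},\qquad T=\{l\in T_k:y_l=\eta_{kl}\}.
\]
We claim the following for any window $I$.
\begin{quote}
$(*)$ If all but $o(|I|)$ coordinates of $w\eta$ in $I$ are $o(1)$, then $|(T_k\setminus T)\cap I|=o(|I|)$.
\end{quote}
Both $y$ and $\eta_k$ are typical. Under the hypothesis of $(*)$, $\mu$ is therefore within L\'evy distance $o(1)$ of its translate by the value of $\bar z$ on $I$. That value must be $o(1)$. Hence, for some $r=o(1)$, we have $|y_l-\eta_{kl}|\le r$ for all but $o(|I|)$ indices of $I$. If such an index is in $T_k\setminus T$, then
\[
y_l\in\bigcup_{s\in S}\big([s-r,s+r]\setminus\{s\}\big).
\]
This is a union of $2|S|$ intervals, of total $\mu$-measure $o(1)$. By typicality it contains $y_l$ for only $o(|I|)$ indices $l\in I$, and $(*)$ follows.

Since $|w\eta|^2=o(M)$, Markov's inequality shows that the hypothesis of $(*)$ holds in windows covering all but $o(M)$ indices. Thus $|T_k\setminus T|\le\epsilon_MM$ for a deterministic sequence $\epsilon_M\to0$, and $|T|\ge\kappa_1M$.

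\smallskip\noindent
\underline{Step 4: the linear equations on $T$.} Write $w=w_ke_k+w'$, where $w'_k=0$. Then
\begin{equation}\label{linear}
(w'\eta+w_k\eta_k+z)_T=0 .
\end{equation}
Given $\eta_k$, there are only $e^{o(M)}$ subsets of $T_k$ that omit at most $\epsilon_MM$ elements. For each of those with at least $\kappa_1M$ elements, apply Lemma \ref{lem:ball}(ii) to the other $N-1$ rows and to the restriction of $E+\RR\eta_k$. This subspace has dimension at most $2c_*M$, which is admissible for small $c_*$. A union bound over the subsets and over $k$ shows that, outside an event of probability $e^{-cM}$,
\[
c\sqrt M\,|w'|\le\dist\big((w'\eta)_T,(E+\RR\eta_k)_T\big)\le\Delta(z),
\]
the last inequality coming from \eqref{linear}. Hence $|w'\eta|\le C\Delta(z)$.

If $S=\{0\}$, then $(\eta_k)_T=0$, and \eqref{linear} gives $|z_T|\le C\Delta(z)$. If $|S|\ge2$, condition on $T_k$. The entries of $\eta_k$ on $T_k$ are then i.i.d.\ with the bounded, nondegenerate law $\mu(\cdot\,|\,S)$. Since $E$ contains the constants, we may standardize these entries and apply Lemma \ref{lem:ball}(ii) to this single row, with the same union bound. Outside an event of probability $e^{-cM}$ we obtain
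\[
c\sqrt M\,|w_k|\le\dist\big((w_k\eta_k)_T,E_T\big)\le\Delta(z)+|w'\eta|\le C\Delta(z).
\]
In this case $|w\eta|\le C\Delta(z)$, and again $|z_T|\le C\Delta(z)$.

Now $|w'\eta|=o(1)$ by \eqref{slow}, $w_k=o(1)$, and $\eta_k$ is typical. The hypothesis of $(*)$ therefore holds in \emph{every} window. As $T_k$ occupies a fraction $\mu(S)+o(1)$ of each window, $T$ meets every window.

\smallskip\noindent
\underline{Step 5: finite support.} Here $|S|\ge2$, so both $|w\eta|$ and $|z_T|$ are $o(1)$. Since $T$ meets every window and $z$ is slow, $\max_l|z_l|=o(1)$. Thus $\max_l|y_l-\eta_{kl}|=o(1)$. Both vectors take values in $S$, so $y=\eta_k$ and $z=-w\eta$. Finally, Lemma \ref{lem:ball}(ii), applied to $\eta$ and $E$, gives
\[
|b''\eta|\le K\sqrt M\,|b''|\le C\Delta(b''\eta)\qquad\text{for all }b''\in\RR^N,
\]
outside an event of probability $e^{-cM}$. The exceptional probabilities of all steps add up to at most $e^{-\ln^2M}$ for large $M$. $\Box$

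\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.} We need the following sampling inequalities of Marcinkiewicz--Zygmund type. For a continuous periodic function $v$ with values in a Hilbert space, put
\[
P_{\le J}=\sum_{j\le J}P_j,\qquad W_J(v)=\sum_{j>J}2^{(j-J)/2}\|P_jv\| .
\]
The $2^{J+4}$ equal subintervals of $(0,1]$ will be called $J$-cells.

\begin{lemma}\label{lem:sample}
(a) If the points $y_r$ are at mutual distances at least $c2^{-J}$ on the circle, then
\[
\sum_r|(v-P_{\le J}v)(y_r)|^2\le C2^JW_J^2(v).
\]
(b) Choose one point $y_r$ in each $J$-cell, and let $\cR v$ be the trigonometric polynomial of degree less than $2^J$ fitted to the values $v(y_r)$ by least squares. Then
\[
\|v\|^2\le C2^{-J}\sum_r|v(y_r)|^2+CW_J^2(v),\qquad\|\cR v-P_{\le J}v\|\le CW_J(v).
\]
\end{lemma}

To prove (a), note that $|P(y)|^2\le2h^{-1}\int_I|P|^2+2h\int_I|P'|^2$ for any interval $I\ni y$ of length $h$. Use this for $P=P_jv$, $j>J$, on disjoint intervals of length of order $2^{-j}$. Since $\|P'\|\le2\pi2^j\|P\|$, we get $\sum_r|P_jv(y_r)|^2\le C2^j\|P_jv\|^2$, and the triangle inequality gives (a).

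For (b), let $P$ have degree less than $2^J$. The step function equal to $P(y_r)$ on the $r$th cell differs from $P$ in $L^2$ by at most $2^{-J-4}\|P'\|\le\|P\|/2$. Hence $\|P\|^2\le C2^{-J}\sum_r|P(y_r)|^2$. Apply this to $P_{\le J}v$ and to $\cR v-P_{\le J}v=\cR(v-P_{\le J}v)$. Least squares does not increase the sum of squares at the points $y_r$, and (a) applies to the even and the odd cells separately. Both assertions follow.

\smallskip
We return to the theorem. The loss is bounded, so $\Omega^c$ contributes at most $Ce^{-\ln^2M}$ to the risk, which is negligible. On $\Omega$ the true pair $(f,A)$ satisfies \eqref{est}, so a pair $(\widehat f,\widehat A)$ is selected. Put
\[
u=Q(f-\widehat f),\qquad\mathbf u(x)=(u(t_i,x))_{i\le N},\qquad\mathbf v=(v_1,\dots,v_N)^T=\tau^{-1}\widehat A^{-1}\mathbf u .
\]
The $k$th row of the matrix in \eqref{est} is $b^{(k)}\eta+z^{(k)}$. Here $b^{(k)}$ is the $k$th row of $\widehat A^{-1}A$, of norm at most $\sqrt{c_2/c_1}$, and $z^{(k)}=(v_k(x_l))_{l\le M}$.

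We check that each $z^{(k)}$ is slow. By \eqref{blocks} and the Cauchy--Schwarz inequality,
\[
\sup_t\|P_j^xu(t,\cdot)\|\le C\sum_{j_1}2^{j_1/2}\|P^t_{j_1}P^x_ju\|\le C2^{-js_2'},
\]
so that
\begin{equation}\label{vblocks}
\|P_j\mathbf v\|\le CN^{\alpha/2}2^{-js_2'}.
\end{equation}
By A.3, a subinterval of $[0,1]$ of length $h$ has $h_i$-mass between $ch^{1+\beta_i}$ and $Ch$. Consecutive profiles are therefore between $cM^{-1}$ and $CM^{-1/(1+\beta_2)}$ apart. By \eqref{smooth} and $\beta_2<1$, we can choose $\gamma$ with
\[
\alpha(1+\beta_2)/2<\gamma<\min\{1,s_2'-1/2\}.
\]
By \eqref{vblocks}, each $v_k$ has $\gamma$-H\"older norm at most $CN^{\alpha/2}\le CM^{\alpha/2}$. The entries of $z^{(k)}$ are thus at most $C\sqrt M$ in modulus, and its increments are at most $CM^{\alpha/2-\gamma/(1+\beta_2)}$. Lemma \ref{lem:sample}(a) gives
\begin{equation}\label{Delta}
\sum_k\Delta^2(z^{(k)})\le CMW_{J_0}^2(\mathbf v)\le CN^\alpha M^{1-2s_2'},
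\end{equation}
and $\alpha+1-2s_2'<0$. Hence \eqref{slow} holds for some fixed $a>0$, and Lemma \ref{lem:rigid} applies to every row.

\smallskip\noindent
\underline{Case 1: general $\mu$.} Put $h=(m_0/M)^{1/(1+\beta_2)}$, and choose $J_2$ with $2^{-J_2}\asymp h$ such that every $J_2$-cell contains all the profiles of some window. For each $k$, choose in every cell a point $x_l$ with $l$ in the set $T$ that Lemma \ref{lem:rigid} provides for $z^{(k)}$. Lemma \ref{lem:sample}(b) gives
\[
\|v_k\|^2\le Ch\,\Delta^2(z^{(k)})+CW_{J_2}^2(v_k).
\]
By Minkowski's inequality, $\sum_kW_{J_2}^2(v_k)\le W_{J_2}^2(\mathbf v)$. Summing over $k$ and using \eqref{vblocks}, \eqref{Delta} and $h\ge1/M$, we obtain $\|\mathbf v\|^2\le CN^\alpha h^{2s_2'}$. Therefore
\begin{equation}\label{emp}
\frac1N\sum_i\|u(t_i,\cdot)\|^2\le Ch^{2s_2'}.
\end{equation}

Let $1\le2^J\le cN^{1/(1+\beta_1)}$. Each $J$-cell contains at least $cN2^{-J(1+\beta_1)}$ points $t_i$. Choose among them one that minimizes $\|u(t_i,\cdot)\|$, and apply Lemma \ref{lem:sample}(b) to the $L^2$-valued function $t\mapsto u(t,\cdot)$. By \eqref{emp} and \eqref{blocks},
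\[
\|u\|^2\le C2^{J\beta_1}h^{2s_2'}+C2^{-2J(s_1'+\nu)}.
\]
Splitting the sum in \eqref{loss} at $|m|=2^J$ now gives
\[
\|\widehat f-f\|^2\le C2^{2J\nu}\|u\|^2+C2^{-2Js_1'}\le C2^{J(2\nu+\beta_1)}h^{2s_2'}+C2^{-2Js_1'}.
\]
The choice $2^J\asymp\min\{N^{1/(1+\beta_1)},\,h^{-2s_2'/(2s_1'+2\nu+\beta_1)}\}$ proves (i).

\smallskip\noindent
\underline{Case 2: finitely supported $\mu$.} Choose $J_1$ with $2^{J_1}\asymp N^{1/(1+\beta_1)}$ such that every $J_1$-cell contains a point $t_i$, and fix one such point in each cell. Let $\widetilde u(\cdot,x)=\cR u(\cdot,x)$ be the corresponding least squares fit in $t$. The operator $\cR$ commutes with $P_j^x$. Applying Lemma \ref{lem:sample}(b) to $t\mapsto P_j^xu(t,\cdot)$ and using \eqref{blocks}, we get
\[
\|P_j^x(\widetilde u-u)\|_\nu\le C2^{J_1\nu}\|P_j^x(\widetilde u-P^t_{\le J_1}u)\|+\|P_j^x(u-P^t_{\le J_1}u)\|_\nu\le C2^{-J_1s_1'-js_2'}.
\]
Consequently
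\begin{equation}\label{tilde}
\|\widetilde u-u\|_\nu^2\le CN^{-r_1},\qquad\|P_j^x\widetilde u\|_\nu\le C2^{-js_2'}.
\end{equation}

Regard $\widetilde u$ as a function of $x$ with values in the periodic Sobolev space $H^\nu$. Each of its coordinates in an orthonormal basis of $H^\nu$ is a linear combination of the functions $u(t_i,\cdot)$, hence of the $v_k$. By Lemma \ref{lem:rigid}, the values of such a coordinate at $x_1,\dots,x_M$ form a vector $v$ in the row space of $\eta$, and $|v|\le C\Delta(v)$. Summing the squares over the coordinates and using Lemma \ref{lem:sample}(a) with \eqref{tilde}, we find
\[
\sum_l\|\widetilde u(\cdot,x_l)\|_{H^\nu}^2\le C\sum_l\|(\widetilde u-P^x_{\le J_0}\widetilde u)(\cdot,x_l)\|_{H^\nu}^2\le CM^{1-2s_2'}.
\]
Now apply Lemma \ref{lem:sample}(b) in $x$, with $2^J\asymp M^{1/(1+\beta_2)}$ chosen so that each $J$-cell contains a profile. This gives
\[
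\|\widetilde u\|_\nu^2\le C2^{-J}M^{1-2s_2'}+C2^{-2Js_2'}\le CM^{-r_2}.
\]
Together with \eqref{tilde} and \eqref{loss}, this proves the upper bound in (ii). For $p\le2$ we have $s_i'=s_i^*$, and the bound matches \eqref{gaps}. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} If $\kappa\lambda<1$, apply Theorem \ref{th:lower}(i) with a slightly larger $\lambda$. If $\kappa\lambda>1$, apply Theorem \ref{th:upper} with a slightly smaller $\lambda$, noting that the assumption on $s_2'$ implies \eqref{smooth}. We have $n\asymp N^{1+\alpha}$, and \eqref{d} gives
\[
d\le\vartheta,\qquad d\le\frac{2s_2'}{2s_2'+\beta_2}.
\]
Since $2s_1'+2\nu>3>1+\alpha(1+\beta_1)$, we have $r_1>(1+\alpha)\vartheta\ge(1+\alpha)d$. The assumption on $s_2'$ says that $r_2>1+\alpha$, so $\vartheta r_2>(1+\alpha)d$, and Theorem \ref{th:upper}(i) gives the claim. For finitely supported $\mu$, condition \eqref{smooth} is equivalent to $r_2>(1+\alpha)\,2s_2'/(2s_2'+\beta_2)$, and Theorem \ref{th:upper}(ii) gives the claim. $\Box$

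\end{document}
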